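\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\nrm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\med}{med}

\newtheorem{defn}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Recursive estimation of the conditional mean under Wasserstein regularity:
minimax rates with infinite variance and in Banach lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
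\maketitle

\begin{abstract}
We estimate, at a point, the conditional mean of a Hilbert space valued response that has only a moment of order $p\in(1,2]$. The covariate is uniform on $[0,1]^d$, and the conditional law is $\beta$-H\"older, $\beta\le1$, for a Wasserstein distance of order at least $p$. We prove that the minimax risk is of order $n^{-\beta/(2\beta+d)}+n^{-(1-1/p)}$, up to a logarithm when the two exponents coincide. For $p<2$ this is polynomially faster than what smoothness of the regression function alone allows. In particular, infinite variance does not affect the rate when $p>(2\beta+d)/(\beta+d)$. The rate is attained by a recursive algorithm, built from local medians of block means, that needs $\beta$ but neither $p$ nor the scale of the data. We also find the minimax exponent for every other Wasserstein order. For the order $p$, we determine the minimax risk in every separable Banach lattice up to a logarithm. Further results give asymptotic normality above the critical moment after undersmoothing, an extension to $\beta>1$ for a real covariate and smooth conditional quantile functions, and a polynomial gain in $2$-uniformly convex spaces under second moment assumptions.
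\end{abstract}

\section{Introduction}

When the response of a regression model is a curve, the conditional mean is commonly estimated by averaging the curves whose covariates lie near the point of interest; see \cite{FLTV11}, and \cite{Rev77} for recursive versions with a real response. Suppose that the response has finite variance in a Hilbert space and that the regression function is $\beta$-H\"older in $d$ variables. Local averaging then attains the rate $n^{-\beta/(2\beta+d)}$ of \cite{Sto80}.

This rate is lost when an average of $k$ responses converges only like $k^{-a}$ with $a<1/2$. Heavy tails are one cause: $a=1-1/p$ if only a moment of order $p<2$ is bounded. The norm is another: $a=1-1/s$ in $L^s$, $1<s<2$, even for bounded responses. Robust estimators of the mean improve the deviation probabilities \citep{NY83,BCL13,Min15,WCMR24}, and they can be localized \citep{BG23}, but they cannot improve the exponent $a$ (see \citealp{DLLO16}, for real variables). A window of radius $h$ therefore gives the error $h^\beta+(nh^d)^{-a}$, and the best window gives
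\begin{equation}\label{eq:old}
n^{-a\beta/(\beta+ad)}.
\end{equation}
This rate is optimal if only the regression function is assumed to be smooth.

\medskip

\cite{CCZ12} obtain robustness by changing the target to the conditional geometric median, which they estimate with a kernel-weighted stochastic gradient algorithm. To control its bias and its covariance, they assume that the conditional law is H\"older for a Wasserstein distance. This assumption is well suited to functional data, since it requires no conditional density. Transport smoothness also appears in recent work on weighted Fr\'echet means \citep{Sch26}.

We show that this assumption changes the optimal rate for the conditional mean itself. In Hilbert spaces and in $L^s$, the rate \eqref{eq:old} is replaced by
\begin{equation}\label{eq:new}
n^{-\beta/(2\beta+d)}+n^{-a},
\end{equation}
provided that the order of the Wasserstein distance is at least $p$, and up to a logarithm when the two exponents are equal. The first term is the risk for a real Gaussian response. The second is the risk of estimating a single mean from all $n$ observations. The slow law of large numbers is thus paid for once, on the whole sample, and not in each window. To our knowledge this is new even for a real response.

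\medskip

The reason is as follows. Let $\theta_j(x)$ be the expected median of a few averages of $2^j$ responses drawn at $x$. The conditional mean is the sum of the increments $\theta_j(x)-\theta_{j-1}(x)$. Each increment has an unbiased estimator whose averages converge at the square root rate. Moreover, when $x$ moves, an average of many responses is almost exactly translated, and a translation cancels in a difference of medians. The higher increments, which are the expensive ones to estimate, therefore vary slowly with $x$ and can be estimated in wide windows. The last ones use a fixed fraction of the sample.

Medians of block means go back to \cite{NY83}, and telescoping over block sizes is borrowed from multilevel Monte Carlo \citep{Gil08,BG15}. In location and location-scale models it is well known that local quantiles can be used to estimate the mean; see \cite{KLZ10}. In those models the noise has the same shape at every point. No such structure is assumed here.

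\medskip

Section 2 describes the algorithm and states the upper and lower bounds, a central limit theorem, and two extensions. Section 3 gives examples, and Section 4 contains the proofs.

\section{Notation, hypotheses and main results}

Let $E\ne\{0\}$ be a separable real Banach space, and let $|\cdot|$ be the maximum norm on $\R^d$. We observe independent copies $(X_t,Y_t)$, $t\le n$, of a pair $(X,Y)\in\R^d\times E$. We fix a version $\mu_{x'}$ of the law of $Y$ given $X=x'$ and denote its mean by $m(x')$. The aim is to estimate $m(x)$ at a given point $x$. For $1\le r\le\infty$, the Wasserstein distance $\W_r(\mu,\nu)$ is the infimum of the $L^r$ norm of $\nrm{U-V}$ over all pairs with $U\sim\mu$ and $V\sim\nu$.

Let $1<p\le2$, $1\le r\le\infty$ and $0<\beta\le1$. Our assumptions are the following.
\begin{itemize}
\item[\textbf{A1.}] There is $c_0>0$ such that $\PP(|X-x|\le h)\ge c_0h^d$ for $0<h\le1$.
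\item[\textbf{A2.}] $\int\nrm{y}^p\,d\mu_x(y)\le\sigma^p$.
\item[\textbf{A3.}] $\W_r(\mu_{x'},\mu_x)\le L|x'-x|^\beta$ for all $x'$ in the support of $X$.
\end{itemize}
For $r=2$, \textbf{A3} is the Wasserstein assumption of \cite{CCZ12}, required here only at the point $x$. We put
\[
\gamma=\frac{\beta}{2\beta+d},\qquad
\kappa=\Big(\frac1r-\frac1p\Big)_+,\qquad
\lambda=1+\frac{\kappa d}{\beta}.
\]
In the main case $r\ge p$, we have $\kappa=0$ and $\lambda=1$.

The algorithm uses the following notion of median.

\begin{defn}
A map $T:E^K\to E$ is a \emph{median rule} with constant $C_T$ if:
\begin{itemize}
\item[(M1)] $T(0,\dots,0)=0$, and $T(u_1+v,\dots,u_K+v)=T(u_1,\dots,u_K)+v$;
\item[(M2)] $\nrm{T(u)-T(u')}\le C_T\sum_{l\le K}\nrm{u_l-u'_l}$;
\item[(M3)] whenever $U_1,\dots,U_K$ are i.i.d.\ and integrable, independent copies $T_i$ of $T(U_1,\dots,U_K)$ satisfy, for every $N$,
\[
\E\Big\|\sum_{i=1}^N(T_i-\E T_i)\Big\|\le C_T\sqrt N\;\E\nrm{U_1}.
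\]
\end{itemize}
\end{defn}

We refer to \cite{LT79} for Banach lattices, type and cotype. Hilbert spaces have type 2, and $L^s$ is a lattice of finite cotype for $1\le s<\infty$.

\begin{prop}\label{prop:rule}
(i) If $E$ has type 2, the incentre
\[
T(u_1,u_2,u_3)=\frac{\nrm{u_2-u_3}u_1+\nrm{u_3-u_1}u_2+\nrm{u_1-u_2}u_3}
{\nrm{u_2-u_3}+\nrm{u_3-u_1}+\nrm{u_1-u_2}},\qquad T(v,v,v)=v,
\]
is a median rule. In Hilbert spaces its constant is absolute.

(ii) If $E$ is a Banach lattice of finite cotype, the pointwise median of $K$ elements is a median rule for a suitable odd $K$. In $L^s$, $1\le s\le2$, one can take $K=3$.
\end{prop}

The algorithm has levels $j=0,1,2,\dots$, which all read the same stream of data. Each level works in rounds $i=1,2,\dots$. In round $i$, level $j$ keeps the responses of the incoming observations that satisfy
\[
|X_t-x|\le h_{j,i},\qquad h_{j,i}=\big(2^{\kappa j}\sqrt i\,\big)^{-1/\beta},
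\]
and the round ends when $K2^j$ responses have been kept. These form $K$ consecutive blocks of length $2^j$. Let $B_l$ be the average of block $l$ and, for $j\ge1$, let $B'_l$ be the average of its first half. At the end of the round we compute
\[
D_{0,i}=T(B_1,\dots,B_K),\qquad
D_{j,i}=T(B_1,\dots,B_K)-T(B'_1,\dots,B'_K)\quad(j\ge1),
\]
and we perform the Robbins--Monro step
\begin{equation}\label{eq:algo}
Z_{j,i}=Z_{j,i-1}+\frac1i\big(D_{j,i}-Z_{j,i-1}\big),\qquad Z_{j,0}=0.
\end{equation}
Let $N_j=N_j(n)$ be the number of rounds that level $j$ has completed after $n$ observations. The estimator is
\[
\widehat m_n=\sum_{j=0}^{j_n}Z_{j,N_j},\qquad j_n=\lfloor\lambda^{-1}\log_2n\rfloor.
\]

\begin{rem}
When $r\ge p$, the only tuning parameter is $\beta$: the algorithm does not use $p$, $r$, $\sigma$, $L$ or the law of $X$. Each level stores $Z_{j,i}$ and $2K$ partial sums, and all the levels that have not yet filled half a block hold the same sum. In this case $O(\log n)$ elements of $E$ and $O(\log n)$ counters suffice, and $n$ need not be known in advance.
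\end{rem}

The tails and the norm enter our bounds through a single sequence. With independent uniform signs $\ep_i$, set
\[
R_k=\sup\bigg\{\E\Big\|\frac1k\sum_{i=1}^k\ep_iu_i\Big\|\ :\ u_i\in E,\ \frac1k\sum_{i=1}^k\nrm{u_i}^p\le1\bigg\}.
\]
By Lemmas \ref{lem:R} and \ref{lem:lower}, $R_k$ is, up to constants, the minimax risk for estimating a mean from $k$ observations whose moment of order $p$ is at most one.

\begin{thm}\label{thm:upper}
Assume \textbf{A1}--\textbf{A3} and let $T$ be a median rule. Then, for every $n\ge1$,
\begin{equation}\label{eq:upper}
\E\nrm{\widehat m_n-m(x)}\le C(\sigma+L)\sum_{j=0}^{j_n}R_{2^j}\Big(\frac{2^{\lambda j}}n\Big)^{\gamma},
\end{equation}
where $C$ depends only on $\beta$, $d$, $c_0$, $K$ and $C_T$.
\end{thm}

To discuss optimality, let $x\in[0,1]^d$. Let $\CP_r$ be the set of laws of $(X,Y)$ for which $X$ is uniform on $[0,1]^d$ and, for all $x',x''\in[0,1]^d$,
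\[
\int\nrm y^pd\mu_{x'}(y)\le1,\qquad \W_r(\mu_{x'},\mu_{x''})\le|x'-x''|^\beta.
\]
These laws satisfy \textbf{A1}--\textbf{A3} with $c_0=\sigma=L=1$. Let $\CP_0$ be the larger class in which the second condition is replaced by $\nrm{m(x')-m(x'')}\le|x'-x''|^\beta$. For a class $\CP$, write
\[
\Risk_n(\CP)=\inf_{\widehat m}\sup_{\CP}\E\nrm{\widehat m-m(x)},
\]
where the infimum runs over all estimators, recursive or not. The next two theorems are our main results.

\begin{thm}\label{thm:hilbert}
Let $E$ be a Hilbert space, or any space of type 2, and let $a=1-1/p$. If $a/\lambda\ne\gamma$, then
\[
\Risk_n(\CP_r)\asymp n^{-\gamma}+n^{-a/\lambda},
\]
and $\widehat m_n$ attains this rate. If $a/\lambda=\gamma$, the same holds with an additional factor $\log(2n)$ in the upper bound. For Hilbert spaces the constants do not depend on $E$.
\end{thm}

For $r=1$ this is the rate \eqref{eq:old}, and for every $r\ge p$ it is \eqref{eq:new}. In the latter case the finite variance rate $n^{-\gamma}$ is kept as soon as $p>(2\beta+d)/(\beta+d)$. Below this value, regression has the same rate as the estimation of an unconditional mean.

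\begin{thm}\label{thm:lattice}
Put $M_n=\max_{k\le n}R_k(k/n)^\gamma$.

(i) In every separable Banach space, $\Risk_n(\CP_p)\ge cM_n$ and $\Risk_n(\CP_\infty)\ge c\,(n^{-\gamma}+R_n)$, where $c>0$ depends only on $\beta$ and $d$.

(ii) In every separable Banach lattice, $\Risk_n(\CP_p)\le CM_n\log(2n)$, where $C$ depends only on $\beta$, $d$ and $E$.

(iii) Let $E=L^s(0,1)$ with $1<s<\infty$, let $r\ge p$, and put $a=1-1/\min(p,s)$. Then $\Risk_n(\CP_r)\asymp n^{-\gamma}+n^{-a}$, with an additional factor $\log(2n)$ in the upper bound if $a=\gamma$. In contrast, $\Risk_n(\CP_0)\ge c\,n^{-a\beta/(\beta+ad)}$.
\end{thm}

Above the critical moment, the estimation error can be asymptotically Gaussian although the variance of the response is infinite. To obtain a simple covariance we make the levels use disjoint data. Give each observation an independent label, equal to $j\ge0$ with probability $\pi_j=1/((j+1)(j+2))$, and let level $j$ read only the observations with label $j$. Let $\widetilde m_n=\sum_{j\ge0}Z_{j,N_j}$ be the resulting estimator.

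\begin{thm}\label{thm:clt}
Let $E$ be a Hilbert space and let $T$ be the incentre. Assume \textbf{A1}--\textbf{A3} with $r=p>(2\beta+d)/(\beta+d)$. Suppose also that $\PP(|X-x|\le h)\sim c_xh^d$ as $h\to0$, and that $\W_p(\mu_{x'},\mu_x)=o(|x'-x|^\beta)$ as $x'\to x$. Then
\[
n^{\gamma}\big(\widetilde m_n-m(x)\big)\xrightarrow[n\to\infty]{\mathcal L}
\mathcal N\bigg(0,\ \sum_{j\ge0}\Big(\frac{6\gamma\,2^j}{c_x\pi_j}\Big)^{2\gamma}\Sigma_j\bigg),
\]
where $\Sigma_j$ is the covariance operator of $D_{j,1}$ computed from i.i.d.\ responses with law $\mu_x$. The series converges in trace norm.
\end{thm}

The last assumption is an undersmoothing condition. It holds if the algorithm is run with a value of $\beta$ smaller than the true one.

\medskip

We finish with two extensions, whose estimators are not recursive. The first concerns $\beta>1$. For real variables, $\W_p$ is the $L^p$ distance between quantile functions, and this suggests how to define higher smoothness. Let $E$ be a Hilbert space with a fixed orthonormal basis $(e_t)$, and let $d=1$. Let $Q^t_{x'}$ be the quantile function of $\langle Y,e_t\rangle$ given $X=x'$. We regard $Q_{x'}=(Q^t_{x'})_t$ as an element of the space $F$ with norm
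\[
\nrm{Q}_F^2=\sum_t\nrm{Q^t}_{L^p(0,1)}^2,
\]
and $m(x')$ is the vector with coordinates $\int_0^1Q^t_{x'}$. Put $\ell=\lceil\beta\rceil-1$. Let $\CQ$ be the set of laws for which $X$ is uniform on $[0,1]$, the derivatives of orders $0,\dots,\ell$ of the map $x'\mapsto Q_{x'}\in F$ are bounded by one, and the last of them is $(\beta-\ell)$-H\"older with constant one.

\begin{thm}\label{thm:smooth}
Let $\beta>1$, $\gamma=\beta/(2\beta+1)$ and $a=1-1/p$. Then $\Risk_n(\CQ)\asymp n^{-\gamma}+n^{-a}$, with an additional factor $\log(2n)$ in the upper bound if $a=\gamma$.
\end{thm}

The second extension shows that a gain over \eqref{eq:old} requires neither type 2 nor a lattice structure. Recall that $E$ is $2$-uniformly convex if, for some $c_E>0$,
\begin{equation}\label{eq:uc}
\tfrac12\big(\nrm{u+v}^2+\nrm{u-v}^2\big)\ge\nrm u^2+c_E\nrm v^2\qquad(u,v\in E).
\end{equation}

\begin{thm}\label{thm:convex}
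Let $p=r=2$. Suppose that $E$ is $2$-uniformly convex and that $R_k=O(k^{-a})$ with $0<a<1/2$. Put $b=(1+\frac1{2a}+\frac d\beta)^{-1}$. Then $\Risk_n(\CP_2)=O(n^{-\min(a,b)})$, with an additional factor $\log(2n)$ if $a=b$.
\end{thm}

Both $a$ and $b$ are larger than the exponent in \eqref{eq:old}. If $R_k\asymp k^{-a}$ and $a<\beta/(2\beta+2d)$, then $a<b$, and the rate is minimax by Theorem \ref{thm:lattice}(i).

\begin{rem}
We do not know whether the bound of Theorem \ref{thm:lattice}(ii) holds in all Banach spaces. We have not determined the exact logarithmic factors in the critical cases, and we do not address adaptation to $\beta$.
\end{rem}

\section{Examples}

\subsection{Heavy tails}

Consider a model $Y=f(X,\xi)$, where $\xi$ is independent of $X$ and
\[
\nrm{f(x',\xi)-f(x,\xi)}\le\Lambda(\xi)|x'-x|^\beta,\qquad \E\Lambda(\xi)^p<\infty.
\]
Using the same $\xi$ at both points shows that \textbf{A3} holds with $r=p$. The model need not be additive or symmetric, and even the tail index may depend on the covariate.

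For instance, let $X$ and $\xi$ be independent and uniform on $(0,1)$, and let $Y=\xi^{-\tau(X)}$, where $\tau\ge0$ is Lipschitz and $\max\tau<2/3$. Then \textbf{A1}--\textbf{A3} hold with $\beta=1$ and some $r=p>3/2$. The risk of $\widehat m_n$ is thus $O(n^{-1/3})$, although the conditional variance is infinite when $\tau(x)\ge1/2$. Table \ref{tab} compares the exponents in \eqref{eq:old} and \eqref{eq:new}.

\begin{table}[ht]
\caption{Minimax exponents in a Hilbert space for $\beta=1$.}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 & $p=2$ & $p=5/3$ & $p=3/2$ & $p=5/4$\\ \hline\hline
$d=1$, H\"older mean & $1/3$ & $2/7$ & $1/4$ & $1/6$\\
$d=1$, H\"older law ($r\ge p$) & $1/3$ & $1/3$ & $1/3$ & $1/5$\\ \hline
$d=4$, H\"older mean & $1/6$ & $2/13$ & $1/7$ & $1/9$\\
$d=4$, H\"older law ($r\ge p$) & $1/6$ & $1/6$ & $1/6$ & $1/6$\\ \hline
\end{tabular}
\end{center}
\end{table}

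\subsection{Curves with narrow peaks, and matrices}

In $L^s(0,1)$, $1<s<2$, let
\[
Y=f(X)+A(X)\,w^{-1/s}\,\mathbf 1_{[V,V+w]},
\]
where the position $V$ and the width $w$ of the peak are random and independent of $X$. Suppose that $f$ and $A$ are bounded and $\beta$-H\"older, with values in $L^s$ and $\R$ respectively. The response is bounded, but $k$ disjoint peaks have an average of norm of order $k^{1/s-1}$. Assumption \textbf{A3} holds with $r=\infty$. Under \textbf{A1}, the upper bound of Theorem \ref{thm:lattice}(iii) therefore applies with $p=2$, uniformly in the law of $(V,w)$.

For matrix responses, let $E$ be the Schatten class $S_s$. If $2\le s<\infty$, it has type 2 \citep{TJ74}, and Theorem \ref{thm:hilbert} applies. If $1<s<2$, it has type $s$, contains $\ell^s$, and is $2$-uniformly convex \citep{TJ74,BCL94}. Theorem \ref{thm:convex} then applies with $a=1-1/s$. For $\beta=d=1$ and $s<4/3$, it gives the minimax rate $n^{-(1-1/s)}$.

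\section{Proofs}

\begin{notation}
We write $m=m(x)$. The letters $c$ and $C$ denote positive constants whose values may change from line to line. The law of $Y$ given $|X-x|\le h$ is denoted by $\nu_h$.
\end{notation}

\subsection{About the median rules}

We prove Proposition \ref{prop:rule}. Let $q\ge2$ be an integer, and let $V_1,\dots,V_{2q-1}$ be i.i.d.\ and nonnegative. If their median exceeds $t$, then $q$ of them do. By Markov's inequality,
\[
\PP(\med_lV_l>t)\le\binom{2q-1}q\Big(\frac{\E V_1}t\Big)^{q-1}\PP(V_1>t).
\]
Multiplying by $qt^{q-1}$ and integrating gives
\begin{equation}\label{eq:med}
\E(\med_lV_l)^q\le q\binom{2q-1}q(\E V_1)^q.
\end{equation}

\paragraph{The incentre.}
Property (M1) is clear. Let $w_l$ be the length of the side opposite to $u_l$, and let $P=w_1+w_2+w_3$, so that $w_l\le P/2$. Use primes for a second triple, write $T=T(u)$ and $T'=T(u')$, and put $\delta=\max_l\nrm{u_l-u'_l}$. To prove (M2) we may assume $P\ge P'$ and $P>0$. Since $\sum_lw'_l(u'_l-T')=0$,
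\[
T-T'=\sum_l\frac{w_l}P(u_l-u'_l)+\sum_l\frac{w_l-w'_l}P(u'_l-T').
\]
We have $|w_l-w'_l|\le2\delta$. Also $\nrm{u'_l-T'}\le P'/2$, because $T'$ lies in the convex hull of the $u'_l$. Hence $\nrm{T-T'}\le4\delta$, which proves (M2).

Next, $\nrm{T-u_1}\le2w_2w_3/P\le\nrm{u_1-u_2}$, so that $\nrm T\le3\max(\nrm{u_1},\nrm{u_2})$. The same holds for the two other pairs, and therefore $\nrm T\le3\med_l\nrm{u_l}$. By \eqref{eq:med} with $q=2$,
\begin{equation}\label{eq:second}
\E\nrm{T(U_1,U_2,U_3)}^2\le54\,(\E\nrm{U_1})^2.
\end{equation}
Symmetrization and the type 2 inequality now give (M3).

\paragraph{The pointwise median.}
A Banach lattice of finite cotype is $q$-concave for some integer $q\ge2$ \citep[Section 1.f]{LT79}. This means that, for all finite families,
\[
\Big(\sum_i\nrm{u_i}^q\Big)^{1/q}\le C\Big\|\Big(\sum_i|u_i|^q\Big)^{1/q}\Big\|.
\]
In $L^s$, $s\le2$, this holds with $q=2$. Take $K=2q-1$ and $T(u)=\bigvee_{|A|=q}\bigwedge_{l\in A}u_l$. Property (M1) is clear, and (M2) follows from $|T(u)-T(u')|\le\sum_l|u_l-u'_l|$.

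By (M2) and approximation in $L^1$, it suffices to prove (M3) when $U_1$ takes finitely many values. Put $S=\sum_{i\le N}(T_i-\E T_i)$. If the $U_l$ are real, the Marcinkiewicz--Zygmund inequality, the bound $|\med_lU_l|\le\med_l|U_l|$ and \eqref{eq:med} give
\[
(\E|S|^q)^{1/q}\le C\sqrt N\,\E|U_1|.
\]
Both sides are continuous, positively homogeneous functions of the finitely many values of $U_1$. The inequality therefore holds in every Banach lattice \citep[Theorem 1.d.1]{LT79}; in a function space one simply applies it at each point. As in the Maurey--Khintchine inequality, $q$-concavity then yields
\[
\E\nrm S\le C\big\|(\E|S|^q)^{1/q}\big\|\le C\sqrt N\,\big\|\E|U_1|\big\|\le C\sqrt N\,\E\nrm{U_1}.
\]
This proves (M3). \qed

\subsection{First properties}

\begin{lem}\label{lem:R}
We have $R_1=1$ and $R_k\le2R_{2k}$. If $U_1,\dots,U_k$ are i.i.d.\ with average $\overline U$, and $1\le r\le p$, then
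\begin{equation}\label{eq:sym}
\E\nrm{\overline U-\E U_1}\le2R_k\,k^{1/r-1/p}\,(\E\nrm{U_1}^r)^{1/r}.
\end{equation}
\end{lem}

\begin{proof}
The first claim is obvious, and the second follows by appending $k$ zero vectors. By symmetrization and the definition of $R_k$, the left side of \eqref{eq:sym} is at most
\[
2R_k\,\E\Big(\frac1k\sum_i\nrm{U_i}^p\Big)^{1/p}
\le2R_kk^{1/r-1/p}\,\E\Big(\frac1k\sum_i\nrm{U_i}^r\Big)^{1/r}.
\]
Jensen's inequality concludes the proof.
\end{proof}

The law $\nu_h$ is a mixture of laws $\mu_{x'}$ with $|x'-x|\le h$. For finite $r$, the cost $\W_r^r$ is convex under mixtures and an optimal coupling exists \citep[Theorems 4.1 and 4.8]{Vil09}. Under \textbf{A3}, a response with law $\nu_h$ can thus be realized as
\begin{equation}\label{eq:couple}
Y=Y^\circ+\Delta,\qquad Y^\circ\sim\mu_x,\qquad(\E\nrm\Delta^r)^{1/r}\le Lh^\beta.
\end{equation}
For independent responses we take independent pairs $(Y^\circ,\Delta)$. A superscript $\circ$ indicates that a quantity is computed from the $Y^\circ$.

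\subsection{Proof of Theorem \ref{thm:upper}}

Replacing $r$ by $\min(r,p)$ preserves \textbf{A3} and the value of $\kappa$, so we assume $r\le p$.

\paragraph{Step 1 --- The telescoping sum.}
Let $\theta_j$ be the expectation of $T$ applied to $K$ independent averages of $2^j$ variables with law $\mu_x$. Put $\delta_0=\theta_0$ and $\delta_j=\theta_j-\theta_{j-1}$ for $j\ge1$. Since $T(m,\dots,m)=m$ and $\nrm m\le\sigma$, property (M2) and Lemma \ref{lem:R} give
\begin{equation}\label{eq:theta}
\nrm{\theta_j-m}\le C\sigma R_{2^j},\qquad\nrm{\delta_j}\le C\sigma R_{2^j}.
\end{equation}
The error decomposes as
\begin{equation}\label{eq:dec}
\widehat m_n-m=\sum_{j=0}^{j_n}\big(Z_{j,N_j}-\delta_j\big)+(\theta_{j_n}-m).
\end{equation}

\paragraph{Step 2 --- One level after a fixed number of rounds.}
Fix $j$ and let the stream continue indefinitely. In an i.i.d.\ sequence, the index of the first observation with $|X-x|\le h$ is geometric. It is independent of the corresponding response, whose law is $\nu_h$. The radius in force depends only on the number of responses already kept. Consequently the kept responses are independent, those of round $i$ have law $\nu_{h_{j,i}}$, and their sequence is independent of the times at which they are kept. In particular, $(Z_{j,N})_{N\ge0}$ is independent of $N_j$.

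Apply \eqref{eq:couple} to every kept response. The variables $D^\circ_{j,i}$, $i\ge1$, are i.i.d.\ with mean $\delta_j$. By (M1), we may apply (M3) to the centred averages of the blocks, and separately to those of the half blocks. With Lemma \ref{lem:R}, this gives
\begin{equation}\label{eq:noise}
\E\Big\|\frac1N\sum_{i=1}^ND^\circ_{j,i}-\delta_j\Big\|\le C\sigma R_{2^j}N^{-1/2}.
\end{equation}

We now compare $D_{j,i}$ with $D^\circ_{j,i}$ for $j\ge1$. In round $i$, all the variables $\Delta$ have the same mean $v$. By (M1), subtracting $v$ from all the responses of the round does not change $D_{j,i}$. Let $\overline\Delta_l$ and $\overline\Delta{}'_l$ be the averages of the $\Delta$ over block $l$ and over its first half. Then (M2) gives
\[
\nrm{D_{j,i}-D^\circ_{j,i}}\le C_T\sum_{l=1}^K\Big(\nrm{\overline\Delta_l-v}+\nrm{\overline\Delta{}'_l-v}\Big).
\]
These averages are centred, so Lemma \ref{lem:R} applies and yields
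\begin{equation}\label{eq:key}
\E\nrm{D_{j,i}-D^\circ_{j,i}}\le CR_{2^j}2^{\kappa j}Lh_{j,i}^\beta=CLR_{2^j}\,i^{-1/2}.
\end{equation}
For $j=0$, the same bound follows directly from (M2).

By \eqref{eq:algo}, $Z_{j,N}$ is the average of $D_{j,1},\dots,D_{j,N}$. We combine \eqref{eq:noise} and \eqref{eq:key} when $N\ge1$, and use \eqref{eq:theta} when $N=0$. This gives
\begin{equation}\label{eq:level}
\E\nrm{Z_{j,N}-\delta_j}\le C(\sigma+L)R_{2^j}(N+1)^{-1/2}\qquad(N\ge0).
\end{equation}

\paragraph{Step 3 --- The number of rounds.}
Let $\tau_{j,N}$ be the time at which level $j$ completes round $N$. By \textbf{A1},
\[
\E\tau_{j,N}\le\frac{K2^j}{c_0}\sum_{i=1}^Nh_{j,i}^{-d}\le\frac K{c_0}\,2^{\lambda j}N^{1/(2\gamma)}.
\]
Put $\alpha_j=2^{\lambda j}/n$. Markov's inequality gives $\PP(N_j<N)\le C\alpha_jN^{1/(2\gamma)}$. Since $\gamma<1/2$,
\begin{equation}\label{eq:count}
\E(N_j+1)^{-1/2}=\int_0^1\PP(N_j+1<u^{-2})\,du
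\le\int_0^1\min\big(1,C\alpha_ju^{-1/\gamma}\big)\,du\le C\alpha_j^\gamma.
\end{equation}

By the independence shown in Step 2, the bounds \eqref{eq:level} and \eqref{eq:count} imply that the term of index $j$ in \eqref{eq:dec} has expected norm at most $C(\sigma+L)R_{2^j}\alpha_j^\gamma$. The last term of \eqref{eq:dec} satisfies the same bound with $j=j_n$, by \eqref{eq:theta} and $\alpha_{j_n}\ge2^{-\lambda}\ge2^{-1-d/\beta}$. Summing proves \eqref{eq:upper}. \qed

\subsection{Proofs of Theorems \ref{thm:hilbert} and \ref{thm:lattice}}

All the lower bounds come from one construction, in the spirit of Assouad's lemma. Let $u_1,\dots,u_k\in E$ satisfy $k^{-1}\sum_i\nrm{u_i}^p\le1$, and let $g:[0,1]^d\to[0,1/2]$ be continuous. Take independent variables $X$ uniform on $[0,1]^d$, $I$ uniform on $\{1,\dots,k\}$, and $\xi\sim\mathcal N(0,1/4)$. For $\omega\in\{-1,1\}^k$, set
\begin{equation}\label{eq:model}
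Y=\big(\xi+\omega_Ig(X)\big)u_I.
\end{equation}
The conditional moments of order $p$ are at most one, and
\begin{equation}\label{eq:modelprop}
m_\omega(x')=\frac{g(x')}k\sum_i\omega_iu_i,\qquad
\W_r(\mu_{x'},\mu_{x''})\le|g(x')-g(x'')|\Big(\frac1k\sum_i\nrm{u_i}^r\Big)^{1/r},
\end{equation}
with the usual convention for $r=\infty$. Let $\Phi$ be the standard normal distribution function.

\begin{lem}\label{lem:lower}
If $4n\int g^2\le k$, then every estimator satisfies
\[
\max_\omega\E_\omega\nrm{\widehat m-m_\omega(x)}\ge\Phi(-1)\,g(x)\,\E\Big\|\frac1k\sum_i\ep_iu_i\Big\|.
\]
\end{lem}

\begin{proof}
Draw $\omega$ uniformly, and reveal $X_t$, $I_t$ and $\xi_t+\omega_{I_t}g(X_t)$ for $t\le n$. Given these data, the $\omega_i$ are independent. Let $\omega'$ be a second draw from the posterior, conditionally independent of $\omega$. By the triangle inequality, twice the Bayes risk is at least $\E\nrm{m_\omega(x)-m_{\omega'}(x)}$.

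Given the data, the variables $\omega_i-\omega'_i$ are independent and symmetric, so they may be replaced by $\ep_i|\omega_i-\omega'_i|$. The probability $\PP(\omega_i\ne\omega'_i)$ does not depend on $i$. Jensen's inequality, applied conditionally on the $\ep_i$, gives
\[
\E\nrm{m_\omega(x)-m_{\omega'}(x)}\ge2\,\PP(\omega_1\ne\omega'_1)\,g(x)\,\E\Big\|\frac1k\sum_i\ep_iu_i\Big\|.
\]
Since $\omega'_1$ is a randomized guess of $\omega_1$, its error probability is at least that of the best test. The latter is $\E\Phi(-\sqrt S)$, where $S=4\sum_{t:I_t=1}g(X_t)^2$. The function $s\mapsto\Phi(-\sqrt s)$ is convex and decreasing, and $\E S\le1$. Hence $\E\Phi(-\sqrt S)\ge\Phi(-1)$.
\end{proof}

For $0<h\le1$, let $g_h(x')=\frac12\big(1-|x'-x|^\beta/h^\beta\big)_+$. This function is $\beta$-H\"older with constant at most $h^{-\beta}$, and $4\int g_h^2\le(2h)^d$.

\paragraph{Theorem \ref{thm:lattice}(i).}
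For $k\le n$, take $g=h^\beta g_h$ with $h^{2\beta+d}=k/(2^dn)$. By \eqref{eq:modelprop}, the laws \eqref{eq:model} belong to $\CP_p$. Lemma \ref{lem:lower}, optimized over the $u_i$, gives $\Risk_n(\CP_p)\ge cR_k(k/n)^\gamma$. For $k=1$ these laws belong to $\CP_\infty$, so $\Risk_n(\CP_\infty)\ge cn^{-\gamma}$. Finally, $k=n$ and $g\equiv1/2$ give $\Risk_n(\CP_\infty)\ge cR_n$.

\paragraph{Theorem \ref{thm:lattice}(ii).}
If $E$ has finite cotype, apply Proposition \ref{prop:rule} and Theorem \ref{thm:upper} with $\lambda=1$. Otherwise $E$ contains the spaces $\ell_\infty^k$ almost isometrically \citep{MP76}, and hence also the spaces $\ell_1^k$. Then $R_k=1$ and $M_n=1$, and the estimator $0$ has risk at most one.

\paragraph{Theorem \ref{thm:lattice}(iii).}
The space $L^s$ has type $\min(p,s)$, so $R_k\le Ck^{-a}$. The right side of \eqref{eq:upper} is then bounded by a geometric sum whose first and last terms are of order $n^{-\gamma}$ and $n^{-a}$. This proves the upper bound.

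If $s<p$, let the $u_i$ be unit vectors with disjoint supports. If $s\ge p$, let $\nrm{u_1}=k^{1/p}$ and $u_i=0$ for $i\ge2$. In both cases $\nrm{k^{-1}\sum_i\omega_iu_i}=k^{-a}$ for every $\omega$. Thus $R_k\ge k^{-a}$, and (i) gives the lower bound for $\CP_r$.

For $\CP_0$, use the same vectors with $k=\lceil(2^dn)^{\beta/(\beta+ad)}\rceil$, $h=k^{-a/\beta}$ and $g=g_h$. By \eqref{eq:modelprop} the laws belong to $\CP_0$, and $4n\int g^2\le2^dnk^{-ad/\beta}\le k$. Lemma \ref{lem:lower} gives $\Risk_n(\CP_0)\ge ck^{-a}$.

\paragraph{Theorem \ref{thm:hilbert}.}
Type 2 implies $R_k\le Ck^{-a}$. The right side of \eqref{eq:upper} is therefore bounded by a geometric sum with ratio $2^{\lambda\gamma-a}$, whose first and last terms are of order $n^{-\gamma}$ and $n^{-a/\lambda}$. This proves the upper bound.

The lower bound $cn^{-\gamma}$ is part of Theorem \ref{thm:lattice}(i). Let $\nrm{u_1}=k^{1/p}$ and $u_i=0$ for $i\ge2$. These vectors show that $R_k\ge k^{-a}$, which settles the case $r\ge p$. For $r<p$, take $k=\lceil(2^dn)^{1/\lambda}\rceil$, $h=k^{-\kappa/\beta}$ and $g=g_h$. Then $(k^{-1}\sum_i\nrm{u_i}^r)^{1/r}=k^{-\kappa}=h^\beta$, so the laws belong to $\CP_r$. Moreover $4n\int g^2\le2^dnk^{1-\lambda}\le k$. Lemma \ref{lem:lower} gives the lower bound $ck^{-a}\ge cn^{-a/\lambda}$. \qed

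\subsection{Proof of Theorem \ref{thm:clt}}

Here $R_k=k^{-a}$ with $a=1-1/p>\gamma$. By \eqref{eq:theta}, $m=\sum_{j\ge0}\delta_j$, so
\[
\widetilde m_n-m=\sum_{j\ge0}(Z_{j,N_j}-\delta_j).
\]
The proof of Theorem \ref{thm:upper} applies to level $j$ with $c_0$ replaced by $c_0\pi_j$. It gives, for all $j$ and $n$,
\[
n^\gamma\,\E\nrm{Z_{j,N_j}-\delta_j}\le C(\sigma+L)\,2^{-aj}(2^j/\pi_j)^\gamma.
\]
The right side is summable and does not depend on $n$. By \eqref{eq:second} and Lemma \ref{lem:R}, $\Sigma_j$ has trace at most $C\sigma^22^{-2aj}$, so the series in the statement converges in trace norm. It is therefore enough to find the joint limit of finitely many levels.

Fix $j$. The undersmoothing condition improves \eqref{eq:key} to $o(i^{-1/2})$. The central limit theorem in Hilbert spaces, applied to the $D^\circ_{j,i}$, then shows that $\sqrt N(Z_{j,N}-\delta_j)$ converges in law to $\mathcal N(0,\Sigma_j)$.

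The time $\tau_{j,N}$ is a sum of independent geometric variables. Since $K=3$,
\[
\E\tau_{j,N}\sim\frac{3\cdot2^j}{c_x\pi_j}\sum_{i\le N}i^{d/(2\beta)}\sim\frac{6\gamma\,2^j}{c_x\pi_j}N^{1/(2\gamma)},
\qquad\operatorname{Var}\tau_{j,N}=O\big(N^{1/\gamma-1}\big).
\]
Hence $N_j/n^{2\gamma}$ converges in probability to $(6\gamma2^j/(c_x\pi_j))^{-2\gamma}$. The sequences $(Z_{j,N})_N$ are independent of each other and of all the $N_j$. Conditioning on the $N_j$ shows that the variables $n^\gamma(Z_{j,N_j}-\delta_j)$ converge jointly to independent Gaussian vectors with the stated covariances. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

For the lower bound, apply Lemma \ref{lem:lower} twice. First take $k=n$, $g\equiv1/2$, $u_1=n^{1/p}e_1$ and $u_i=0$ for $i\ge2$. Then take $k=1$, $u_1=e_1$ and $g(x')=ch^\beta\psi((x'-x)/h)$, where $h=n^{-1/(2\beta+1)}$, $c$ is small, and $\psi\ge0$ is smooth and compactly supported with $\psi(0)=1$. In the first case $Q_{x'}$ does not depend on $x'$. In the second, $Q^1_{x'}$ is the quantile function of $\xi$ shifted by $\pm g(x')$. Both families lie in $\CQ$, and they give the bounds $cn^{-a}$ and $cn^{-\gamma}$.

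For the upper bound we need increments that are linear in the quantile function, so that they inherit its smoothness.

\paragraph{Step 1 --- The increments.}
Let $j\ge1$ and $k=2^j$. For $y\in\R^{2k}$, with halves $y'$ and $y''$, define
\[
G_j(y)=\frac{\min(\max y',\max y'')+\max(\min y',\min y'')}{2k}.
\]
For $z\in\R^k$, put $t_k(z)=(\sum_iz_i-\max z-\min z)/k$. Then $t_2=0$ and
\[
G_j(y)=t_{2k}(y)-\tfrac12\big(t_k(y')+t_k(y'')\big).
\]
Suppose that $y_i=Q(V_i)$, where $Q$ is a quantile function and the $V_i$ are independent and uniform. Since $Q$ is nondecreasing, $G_j(y)=(Q(V^+)+Q(V^-))/(2k)$, where $V^+$ and $V^-$ are selected among the $V_i$ by a rule that does not involve $Q$. Thus $\E G_j(y)=\Lambda_jQ$ for a linear functional $\Lambda_j$. The inequality $\E\max_{i\le2k}|f(V_i)|\le(2k)^{1/p}\nrm f_{L^p}$ and telescoping give
\begin{equation}\label{eq:Lambda}
|\Lambda_jf|\le C2^{-aj}\nrm f_{L^p},\qquad
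\Big|\sum_{j=1}^J\Lambda_jQ-\int_0^1Q\Big|\le C2^{-aJ}\nrm Q_{L^p}.
\end{equation}

Now let $y_i=Q_i(V_i)$, with possibly different quantile functions. The map $G_j$ is $k^{-1}$-Lipschitz for the maximum norm. Since $p\le2$, it follows that
\begin{equation}\label{eq:Gbias}
|\E G_j(y)-\Lambda_jQ|^2\le\frac1{k^2}\Big(\sum_i\nrm{Q_i-Q}_{L^p}^p\Big)^{2/p}
\le Ck^{-2a}\,\frac1{2k}\sum_i\nrm{Q_i-Q}_{L^p}^2.
\end{equation}
Because $k\ge2$, each term in the numerator of $G_j$ lies between the second smallest and the second largest of the $y_i$. Its absolute value is therefore at most the second largest of the $|y_i|$. That quantity exceeds $u$ with probability at most $\min(1,A^2u^{-2p})$, where $A=\sum_i\nrm{Q_i}_{L^p}^p$. Integrating, and using $p>1$, we get
\begin{equation}\label{eq:Gvar}
\E G_j(y)^2\le Ck^{-2}A^{2/p}\le Ck^{-2a}\,\frac1{2k}\sum_i\nrm{Q_i}_{L^p}^2.
\end{equation}
We apply $G_j$ and $\Lambda_j$ to vectors coordinate by coordinate. After summing squares over the coordinates, the final bounds in \eqref{eq:Lambda}--\eqref{eq:Gvar} hold with the norms of $E$ and $F$.

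\paragraph{Step 2 --- The estimator.}
Put $h_j=(2^j/n)^{1/(2\beta+1)}$ and $N_j=\lfloor nh_j/(2^{j+2}(2\ell+1))\rfloor$. For $n$ large, let $J$ be the last index with $N_J\ge1$. Then $2^J\asymp n$, and for $j\le J$ we have $h_j\le1$ and $N_j\asymp(n/2^j)^{2\gamma}$.

For $1\le j\le J$, choose a subinterval of $[0,1]$ of length $h_j$ that contains $x$. Cut it into $2\ell+1$ equal pieces and keep the $\ell+1$ pieces of odd rank. The expected number of covariates in each piece is at least $2\cdot2^{j+1}N_j$. If some piece at some level contains fewer than $2^{j+1}N_j$ covariates, we return $0$. By Chernoff's bound this has probability at most $C\log n\,\exp(-cn^{2\gamma})$, which is negligible.

Otherwise, sort the covariates in piece $l$ and form $N_j$ disjoint groups of $2^{j+1}$ consecutive points. Let $z_{i,l}$ be the smallest covariate in group $i$, and let $G_{j,i,l}$ be the value of $G_j$ on the responses of that group. Let $w_{i,l}$, $0\le l\le\ell$, be the Lagrange interpolation weights at $x$ for the nodes $z_{i,0},\dots,z_{i,\ell}$. These nodes are at least $h_j/(2\ell+1)$ apart, so $|w_{i,l}|\le(2\ell+1)^\ell$. The estimator is
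\[
\sum_{j=1}^JS_j,\qquad S_j=\frac1{N_j}\sum_{i=1}^{N_j}\sum_{l=0}^\ell w_{i,l}\,G_{j,i,l}.
\]

\paragraph{Step 3 --- The risk.}
Condition on the covariates. The groups of a level are independent, so \eqref{eq:Gvar} gives $\E\nrm{S_j-\E S_j}^2\le C2^{-2aj}/N_j$.

The map $x'\mapsto Q_{x'}$ is $1$-Lipschitz. By \eqref{eq:Gbias}, $\nrm{\E G_{j,i,l}-\Lambda_jQ_{z_{i,l}}}$ is at most $C2^{-aj}$ times the diameter of the group. These diameters add up to at most one. Lagrange interpolation reproduces polynomials of degree $\ell$, so Taylor's formula gives $\nrm{\sum_lw_{i,l}Q_{z_{i,l}}-Q_x}_F\le Ch_j^\beta$. With \eqref{eq:Lambda}, we obtain
\[
\E\nrm{S_j-\Lambda_jQ_x}\le C2^{-aj}\big(N_j^{-1/2}+N_j^{-1}+h_j^\beta\big)\le C2^{-aj}(2^j/n)^\gamma.
\]
Summing over $j$, and adding the remainder $Cn^{-a}$ from \eqref{eq:Lambda}, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:convex}}

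We replace the median rule by the Fr\'echet mean. Write $\nrm U_2=(\E\nrm U^2)^{1/2}$ and $F_U(\theta)=\E\nrm{U-\theta}^2$. By \eqref{eq:uc}, minimizing sequences of $F_U$ are Cauchy. Hence $F_U$ has a unique minimizer $\Theta(U)$, which commutes with translations, and
\begin{equation}\label{eq:growth}
F_U(\theta)-F_U(\Theta(U))\ge\tfrac12c_E\nrm{\theta-\Theta(U)}^2.
\end{equation}

\begin{lem}\label{lem:frechet}
We have $\nrm{\Theta(U)}\le C\nrm U_2$ and
\[
\nrm{\Theta(U)-\Theta(U')}^2\le C\big(\nrm U_2+\nrm{U'}_2\big)\nrm{U-U'}_2.
\]
The Fr\'echet mean $\widehat\Theta$ of the empirical law of $N$ independent copies of $U$ satisfies
\[
\E\|\widehat\Theta-\Theta(U)\|^2\le C\nrm U_2^2/N.
\]
\end{lem}

\begin{proof}
The first bound is \eqref{eq:growth} at $\theta=0$. For the second, add \eqref{eq:growth} for $U$ at $\Theta(U')$ to \eqref{eq:growth} for $U'$ at $\Theta(U)$, and use
\[
|F_U(\theta)-F_{U'}(\theta)|\le\nrm{U-U'}_2\big(\nrm U_2+\nrm{U'}_2+2\nrm\theta\big).
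\]

The third bound follows from the stability argument of \cite{SSSS10}. Let $\widehat\Theta'$ be obtained by replacing $U_1$ with an independent copy $U'_1$, and put
\[
\Gamma=\|U_1-\widehat\Theta'\|^2-\|U_1-\widehat\Theta\|^2+\|U'_1-\widehat\Theta\|^2-\|U'_1-\widehat\Theta'\|^2.
\]
Adding \eqref{eq:growth} for the two empirical laws gives $c_E\|\widehat\Theta-\widehat\Theta'\|^2\le\Gamma/N$. We also have $\Gamma\le M\|\widehat\Theta-\widehat\Theta'\|$, where $M=2(\nrm{U_1}+\nrm{U'_1}+\|\widehat\Theta\|+\|\widehat\Theta'\|)$. Therefore $\Gamma\le M^2/(c_EN)$. The first bound, applied to the empirical laws, gives $\E M^2\le C\nrm U_2^2$. Finally, let $\widehat F$ be the empirical criterion. By exchangeability,
\[
\tfrac12\E\Gamma=\E F_U(\widehat\Theta)-\E\widehat F(\widehat\Theta)\ge\E F_U(\widehat\Theta)-F_U(\Theta(U)),
\]
and \eqref{eq:growth} concludes the proof.
\end{proof}

Put $\gamma'=\beta/(2\beta+2d)$, $h_j=(2^j/n)^{1/(\beta+d)}$ and $N_j=\lfloor nh_j^d/2^{j+1}\rfloor$. For $n$ large, let $J$ be the last index with $N_J\ge1$. Then $2^J\asymp n$, and
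\[
N_j^{-1/2}\asymp h_j^{\beta/2}=(2^j/n)^{\gamma'}\qquad(j\le J).
\]
We use the levels $j_0\le j\le J$, with $j_0$ chosen below. Level $j$ takes the first $2^jN_j$ responses with $|X_t-x|\le h_j$ and cuts them into $N_j$ blocks. If some level has too few responses we return $0$; this has negligible probability by Chernoff's bound. Let $\widehat\Theta_j$ and $\widehat\Theta'_j$ be the empirical Fr\'echet means of the block averages and of the first half block averages. The estimator is
\[
\widehat\Theta_{j_0}+\sum_{j=j_0+1}^J\big(\widehat\Theta_j-\widehat\Theta'_j\big).
\]

Use the coupling \eqref{eq:couple} with $h=h_j$, and let $v_j=\E\Delta$. Let $B$ be a block average at level $j$, and put $\vartheta_j=\Theta(B^\circ)$. By the Kahane--Khintchine inequality, \eqref{eq:sym} with $p=r=2$ also holds, up to a constant, with $\nrm\cdot_2$ on the left. Thus
\[
\nrm{B^\circ-m}_2\le C2^{-aj},\qquad\nrm{B-v_j-B^\circ}_2\le C2^{-aj}h_j^\beta.
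\]
Apply Lemma \ref{lem:frechet} to $B-v_j-m$ and $B^\circ-m$. It gives $\nrm{\vartheta_j-m}\le C2^{-aj}$ and, conditionally on level $j$ having enough responses,
\[
\E\|\widehat\Theta_j-v_j-\vartheta_j\|\le C2^{-aj}\big(N_j^{-1/2}+h_j^{\beta/2}\big).
\]
The same bound holds for $\widehat\Theta'_j-v_j-\vartheta_{j-1}$. The translations $v_j$ cancel at every level except $j_0$, where $\nrm{v_{j_0}}\le h_{j_0}^\beta$. The risk is therefore at most
\[
C(2^{j_0}/n)^{2\gamma'}+C\sum_{j=j_0}^J2^{-aj}(2^j/n)^{\gamma'}.
\]
The conditions $a\le\gamma'$ and $a\le b$ are equivalent. When they hold, take $j_0=0$. The bound is then $Cn^{-a}$, with an additional logarithm if $a=\gamma'$. When $a>\gamma'$, take $2^{j_0}\asymp n^{\gamma'/(a+\gamma')}$. The bound is then $Cn^{-2a\gamma'/(a+\gamma')}=Cn^{-b}$. \qed

\begin{thebibliography}{99}\small

\bibitem[Ball et~al.(1994)]{BCL94}
Ball, K., Carlen, E.~A. and Lieb, E.~H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482.

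\bibitem[Ben-Hamou and Guyader(2023)]{BG23}
Ben-Hamou, A. and Guyader, A. (2023). Robust non-parametric regression via median-of-means. arXiv preprint.

\bibitem[Blanchet and Glynn(2015)]{BG15}
Blanchet, J.~H. and Glynn, P.~W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Proceedings of the Winter Simulation Conference}.

\bibitem[Bubeck et~al.(2013)]{BCL13}
Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory}, 59:7711--7717.

\bibitem[Cardot et~al.(2012)]{CCZ12}
Cardot, H., C\'enac, P. and Zitt, P.-A. (2012). Recursive estimation of the conditional geometric median in Hilbert spaces. arXiv:1204.3213.

\bibitem[Devroye et~al.(2016)]{DLLO16}
Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725.

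\bibitem[Ferraty et~al.(2011)]{FLTV11}
Ferraty, F., Laksaci, A., Tadj, A. and Vieu, P. (2011). Kernel regression with functional response. \emph{Electron. J. Stat.}, 5:159--171.

\bibitem[Giles(2008)]{Gil08}
Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617.

\bibitem[Kai et~al.(2010)]{KLZ10}
Kai, B., Li, R. and Zou, H. (2010). Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. \emph{J. R. Stat. Soc. Ser. B}, 72:49--69.

\bibitem[Lindenstrauss and Tzafriri(1979)]{LT79}
Lindenstrauss, J. and Tzafriri, L. (1979). \emph{Classical Banach Spaces II: Function Spaces}. Springer.

\bibitem[Maurey and Pisier(1976)]{MP76}
Maurey, B. and Pisier, G. (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58:45--90.

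\bibitem[Minsker(2015)]{Min15}
Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 21:2308--2335.

\bibitem[Nemirovsky and Yudin(1983)]{NY83}
Nemirovsky, A.~S. and Yudin, D.~B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[R\'ev\'esz(1977)]{Rev77}
R\'ev\'esz, P. (1977). How to apply the method of stochastic approximation in the non-parametric estimation of a regression function. \emph{Math. Operationsforsch. Statist. Ser. Statist.}, 8:119--126.

\bibitem[Sch\"otz(2026)]{Sch26}
Sch\"otz, C. (2026). Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501.

\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS10}
Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11:2635--2670.

\bibitem[Stone(1980)]{Sto80}
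Stone, C.~J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.}, 8:1348--1360.

\bibitem[Tomczak-Jaegermann(1974)]{TJ74}
Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ ($1\le p<\infty$). \emph{Studia Math.}, 50:163--182.

\bibitem[Villani(2009)]{Vil09}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Whitehouse et~al.(2024)]{WCMR24}
Whitehouse, J., Chugg, B., Martinez-Taboada, D. and Ramdas, A. (2024). Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces. arXiv:2411.11271.

\end{thebibliography}
\end{document}
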